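# Fermionic embeddings and the convex hull of rotations: a proof by measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Rubin relaxed quadratic programming over orthogonal matrices to a two-body fermionic Hamiltonian. Their central result is that the relaxation contains the classical problem, and that every relaxed state satisfies the constraints of the semidefinite program based on $\operatorname{conv}\mathrm{SO}(n)$. Their proof checks an exponentially large family of inequalities describing this convex hull, by diagonalizing a $2n$-qubit operator in the Bell basis and analyzing its spectrum. In this work, we give a short, self-contained proof that needs no description of the convex hull. We exhibit a measurement whose outcome is an orthogonal matrix, whose mean is the required matrix of expectation values, and whose determinant is the fermionic parity. For an edge of the graph, the measurement pairs up Majorana operators according to a random cyclic shift.

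## 1 Introduction

One way to bring a quantum computer to bear on an optimization problem is to relax the problem to a Hamiltonian. Such a relaxation is useful only if its states retain the structure of the original variables. For problems over rotation matrices, such as group synchronization, the delicate piece of structure is the determinant.

Classically, these problems are treated by semidefinite programming, as in the work of Bandeira *et al.* [2]. Saunderson *et al.* [3] strengthened the basic program by requiring each block of its variable to lie in $\operatorname{conv}\mathrm{SO}(n)$, a set they described using matrices of size $2^{n-1}$ [4]. Zhao and Rubin [1] recognized these matrices as fermionic observables. They constructed a quantum relaxation and proved that all of its states obey the strengthened constraints.

The main work in their proof concerns two-vertex marginals [1, Lemma B.2], and we know of no other proof of that step. It starts from a description of $\operatorname{conv}\mathrm{SO}(n)$ by $2^{n-1}$ inequalities on special singular values [4, 5]. Each inequality is converted into an operator on $2n$ qubits, which is diagonalized in the Bell basis. A case analysis over bit strings then bounds its even-parity eigenvalues by $n(n-2)$.

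In this paper we write each marginal directly as an average of rotations, which removes all of these steps. Apart from the anticommutation relations, we use three facts of linear algebra:

- the ordinary singular value decomposition;
- the factorization of an orthogonal matrix into reflections;
- the simultaneous diagonalization of commuting observables.

Several ingredients have precedents. Implementing reflections by Clifford generators is classical [6]. Our one-vertex argument is a probabilistic form of the diagonalization in Refs. [4, Proposition 4.5] and [1, Section 5.3]. Averaging over occupation patterns in a diagonalizing basis is standard for fermions; see Ref. [7] for a recent use in rounding. Majorana pairs are grouped into commuting matchings in partial tomography [8], and random local measurements are used to compare entangled and product states in Ref. [9]. The positivity argument in Section 6.2 is that of Ref. [1]. Our contribution is the two-vertex argument of Section 6.1 and the resulting elementary proof of the whole theorem.

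The paper is organized as follows. Section 2 fixes the problem and Section 3 states the theorem. Section 4 gives two short lemmas. Section 5 treats the embedding and the vertex marginals, and Section 6 treats the edge marginals and the Gram matrix. We close with a discussion in Section 7. Appendix A gives a self-contained proof of the classical $\mathrm{SO}(n)$ approximation ratio of Ref. [1], which is not needed for the main theorem.

## 2 Problem statement

Let $n\ge1$ and let $G$ be $\mathrm O(n)$ or $\mathrm{SO}(n)$. We are given a simple graph $([m],E)$ and a matrix $C_{uv}\in\mathbb R^{n\times n}$ for each edge. The task is to maximize

$$
f(\mathbf R):=\sum_{(u,v)\in E}\langle C_{uv},R_uR_v^{\mathsf T}\rangle,\qquad \mathbf R=(R_1,\dots,R_m)\in G^m,
$$

where $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf T}B)$.

## 3 Summary of results

### 3.1 Quantum Hamiltonian relaxation

Each vertex carries $n$ qubits, with Majorana operators and one-body observables

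$$
\gamma_i:=Z_1\cdots Z_{i-1}X_i,\qquad \widetilde\gamma_i:=Z_1\cdots Z_{i-1}Y_i,\qquad P_{ij}:=\mathrm i\,\widetilde\gamma_i\gamma_j .
$$

The $2n$ Majorana operators are Hermitian and square to the identity. They anticommute with one another and with the parity operator $Z^{\otimes n}$. We have $P_{ii}=Z_i$, while for $i\ne j$ the operator $P_{ij}$ flips qubits $i$ and $j$. The relaxed Hamiltonian is

$$
H:=\sum_{(u,v)\in E}\ \sum_{i,j\in[n]}[C_{uv}]_{ij}\sum_{k\in[n]}P_{ik}^{(u)}\otimes P_{jk}^{(v)} .
$$

It acts on $\mathcal H_G^{\otimes m}$. Here $\mathcal H_{\mathrm O(n)}$ is the full $n$-qubit space, and $\mathcal H_{\mathrm{SO}(n)}$ is its even-parity subspace, which every $P_{ij}$ preserves. The $(n-1)$-qubit operators $\widetilde P_{ij}$ of Ref. [1] are these restrictions written in a basis. We write $\mathcal D(\mathcal H)$ for the density operators on $\mathcal H$.

### 3.2 Marginals and the main theorem

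For a state $\rho$ on one or two vertices, respectively, define the real $n\times n$ matrices

$$
[Q(\rho)]_{ij}:=\operatorname{tr}(P_{ij}\rho),\qquad
[T(\rho)]_{ij}:=\frac1n\sum_{k\in[n]}\operatorname{tr}\big((P_{ik}\otimes P_{jk})\rho\big).
$$

For a state on all $m$ vertices with two-vertex marginals $\rho_{uv}$, the quantum Gram matrix $\mathcal M$ has blocks $\mathcal M_{vv}:=\mathbb I_n$ and $\mathcal M_{uv}:=T(\rho_{uv})$ for $u\neq v$. It is symmetric.

The main result of Ref. [1] is stated there in Section 4 and proved in Sections 5 and 6 and Appendix B. We collect it in one statement.

**Theorem 3.1** (Zhao and Rubin).

**(a) Embedding.** *For each $R\in\mathrm O(n)$ there is exactly one state whose image under $Q$ is $R$. It is a pure Gaussian state $|\phi(R)\rangle$ of parity $\det R$. The product state $\bigotimes_v|\phi(R_v)\rangle$ has energy $f(\mathbf R)$, and so*

$$
\max_{\mathbf R\in G^m}f(\mathbf R)\le\max_{\rho\in\mathcal D(\mathcal H_G^{\otimes m})}\operatorname{tr}(H\rho).
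$$

**(b) Vertex marginals.** *$Q(\mathcal D(\mathcal H_G))=\operatorname{conv}G$.*

**(c) Edge marginals.** *Every $2n$-qubit state $\rho$ has $T(\rho)\in\operatorname{conv}\mathrm O(n)$. If $\operatorname{tr}(Z^{\otimes 2n}\rho)=1$, then $T(\rho)\in\operatorname{conv}\mathrm{SO}(n)$.*

**(d) Gram matrix.** *Every $\rho\in\mathcal D(\mathcal H_G^{\otimes m})$ has $\mathcal M\succeq0$ and $\mathcal M_{uv}\in\operatorname{conv}G$ for all $u,v\in[m]$.*

## 4 Quantum formalism for orthogonal matrices

### 4.1 Notation

For $x,y\in\mathbb R^n$, put

$$
\widetilde\gamma(x):=\sum_i x_i\widetilde\gamma_i,\qquad \gamma(y):=\sum_j y_j\gamma_j,\qquad P(x,y):=\mathrm i\,\widetilde\gamma(x)\gamma(y).
$$

Then $\operatorname{tr}(P(x,y)\rho)=x^{\mathsf T}Q(\rho)y$ and $P(x,y)^2=\|x\|^2\|y\|^2\,\mathbb I$. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$. A unitary is *Gaussian* if conjugation by it preserves the real span of the Majorana operators. Applying such a unitary to $|0^n\rangle$ gives a pure Gaussian state.

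### 4.2 Changes of frame

**Lemma 4.1.** *For all $U,V\in\mathrm O(n)$ there is a Gaussian unitary $W=W_{U,V}$ such that*

$$
WP(x,y)W^\dagger=P(Ux,Vy),\qquad WZ^{\otimes n}W^\dagger=\det(UV)\,Z^{\otimes n}.
$$

*In particular, the operators $P(Ue_i,Ve_i)=WZ_iW^\dagger$, $i\in[n]$, are commuting $\pm1$-valued observables, and*

$$
\prod_{i\in[n]}P(Ue_i,Ve_i)=\det(UV)\,Z^{\otimes n}. \tag{1}
$$

*Proof.* Let $a$ be a unit vector, with reflection $r=\mathbb I_n-2aa^{\mathsf T}$. By the anticommutation relations, conjugation by the Hermitian unitary $\widetilde\gamma(a)$ sends

$$
\widetilde\gamma(x)\mapsto-\widetilde\gamma(rx),\qquad \gamma(y)\mapsto-\gamma(y),\qquad Z^{\otimes n}\mapsto-Z^{\otimes n}.
$$

So $\widetilde\gamma(a)$ serves as $W_{r,\mathbb I_n}$, and likewise $\gamma(a)$ serves as $W_{\mathbb I_n,r}$. Factor $U$ and $V$ into reflections and multiply the corresponding unitaries. ∎

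### 4.3 Orthogonal matrices as measurement outcomes

**Lemma 4.2.** *Let $U,V\in\mathrm O(n)$, and let $S_1,\dots,S_n$ be commuting $\pm1$-valued observables with $S_1\cdots S_n=\det(UV)\,\Pi$. For every state $\rho$, the matrix*

$$
U\operatorname{diag}\big(\operatorname{tr}(S_1\rho),\dots,\operatorname{tr}(S_n\rho)\big)V^{\mathsf T}
$$

*lies in $\operatorname{conv}\mathrm O(n)$. It lies in $\operatorname{conv}\mathrm{SO}(n)$ if $\operatorname{tr}(\Pi\rho)=1$.*

*Proof.* Measure the $S_i$ jointly, with outcome $s\in\{\pm1\}^n$. The displayed matrix is the mean of the orthogonal matrix $U\operatorname{diag}(s)V^{\mathsf T}$. The determinant of the latter is $\det(UV)\,s_1\cdots s_n$, which is the measured value of $\Pi$. If $\operatorname{tr}(\Pi\rho)=1$, this value is always $1$. ∎

## 5 Quantum relaxation for the quadratic problem

### 5.1 The embedding

*Proof of Theorem 3.1(a).* Set $W=W_{R,\mathbb I_n}$ and $|\phi(R)\rangle:=W|0^n\rangle$. By Lemma 4.1, this state is Gaussian, has parity $\det R$, and satisfies

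$$
\langle\phi(R)|P(Re_i,e_j)|\phi(R)\rangle=\langle0^n|P_{ij}|0^n\rangle=\delta_{ij}.
$$

This says that $R^{\mathsf T}Q(\phi(R))=\mathbb I_n$, so $Q(\phi(R))=R$. Conversely, if $Q(\rho)=R$, then each $WZ_iW^\dagger=P(Re_i,e_i)$ has expectation $1$ in $\rho$, which forces $W^\dagger\rho W=|0^n\rangle\langle0^n|$.

In the product state, $\sum_kP_{ik}^{(u)}\otimes P_{jk}^{(v)}$ has expectation $[R_uR_v^{\mathsf T}]_{ij}$, so the energy is $f(\mathbf R)$. This state lies in $\mathcal H_G^{\otimes m}$ whenever $\mathbf R\in G^m$, which gives the inequality. ∎

### 5.2 Vertex marginals

*Proof of Theorem 3.1(b).* Mixtures of the states $|\phi(R)\rangle$ with $R\in G$ give every point of $\operatorname{conv}G$. Conversely, let $\rho\in\mathcal D(\mathcal H_G)$ and take a singular value decomposition $Q(\rho)=U\operatorname{diag}(\sigma)V^{\mathsf T}$. Then $\sigma_i=\operatorname{tr}(P(Ue_i,Ve_i)\rho)$. By Eq. (1), Lemma 4.2 applies with $S_i=P(Ue_i,Ve_i)$ and $\Pi=Z^{\otimes n}$. ∎

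## 6 Quantum Gram matrix

### 6.1 Edge marginals

The definition of $T$ contains an average over the index $k$. We reorganize it as an average over cyclic shifts, so that Eq. (1) applies on both vertices.

*Proof of Theorem 3.1(c).* Take a singular value decomposition $T(\rho)=U\operatorname{diag}(\sigma)V^{\mathsf T}$. Let $K$ be the cyclic shift $e_1\mapsto e_2\mapsto\cdots\mapsto e_n\mapsto e_1$, and define

$$
S_i^{(t)}:=P(Ue_i,K^te_i)\otimes P(Ve_i,K^te_i),\qquad i,t\in[n].
$$

For fixed $i$, the vector $K^te_i$ runs through $e_1,\dots,e_n$ as $t$ runs through $[n]$. Therefore

$$
\sigma_i=(Ue_i)^{\mathsf T}\,T(\rho)\,(Ve_i)=\frac1n\sum_{t\in[n]}\operatorname{tr}\big(S_i^{(t)}\rho\big). \tag{2}
$$

For fixed $t$, apply Lemma 4.1 to $(U,K^t)$ on the first vertex and to $(V,K^t)$ on the second. It shows that $S_1^{(t)},\dots,S_n^{(t)}$ are commuting $\pm1$-valued observables with

$$
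S_1^{(t)}\cdots S_n^{(t)}=\det(UK^t)\det(VK^t)\,Z^{\otimes n}\otimes Z^{\otimes n}=\det(UV)\,Z^{\otimes2n}.
$$

By Eq. (2), $T(\rho)$ is thus an average of $n$ matrices of the form in Lemma 4.2, each with $\Pi=Z^{\otimes2n}$. Both claims follow by convexity. ∎

As in Ref. [1], only the total parity of the two vertices is assumed to be even. The regrouping is necessary, because the term with a fixed $k$ can leave the convex hull. For $n=2$ and the vacuum state, the $k=1$ term is $\operatorname{diag}(1,0)\notin\operatorname{conv}\mathrm{SO}(2)$.

### 6.2 The semidefinite constraints

*Proof of Theorem 3.1(d).* The diagonal blocks equal $\mathbb I_n\in G$. The other blocks lie in $\operatorname{conv}G$ by part (c), since for $G=\mathrm{SO}(n)$ every two-vertex marginal has even parity.

For positivity, let $c=(c_1,\dots,c_m)$ with $c_v\in\mathbb R^n$, and consider the Hermitian operators $A_k:=\sum_vP(c_v,e_k)^{(v)}$. Since $P(c_v,e_k)^2=\|c_v\|^2\,\mathbb I$,

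$$
0\le\frac1n\sum_{k\in[n]}\operatorname{tr}(A_k^2\rho)=\sum_v\|c_v\|^2+\sum_{u\ne v}c_u^{\mathsf T}\mathcal M_{uv}c_v=c^{\mathsf T}\mathcal Mc .\qquad∎
$$

This completes the proof of Theorem 3.1.

### 6.3 Sharpness of the edge constraint

Zhao and Rubin also describe $T$ as a positive-semidefinite lift of $\operatorname{conv}G$ [1, Section 9]. This requires the converse of part (c), which we supply here.

**Proposition 6.1.** *$T(\mathcal D(\mathcal H_G^{\otimes2}))=\operatorname{conv}G$.*

*Proof.* By part (c) and linearity, it suffices to attain each $R\in G$. Let $|\Phi\rangle\propto\sum_{|b|\text{ even}}|b\rangle|b\rangle$. Each $P_{ik}$ is a real orthogonal matrix preserving the even subspace, so $P_{ik}\otimes P_{ik}$ fixes $|\Phi\rangle$.

Hence $|\Psi\rangle:=(W_{R,\mathbb I_n}\otimes\mathbb I)|\Phi\rangle\in\mathcal H_G^{\otimes2}$ is fixed by every $P(Re_i,e_k)\otimes P(e_i,e_k)$. This gives $(Re_i)^{\mathsf T}T(\Psi)e_i=1$. Part (c) gives $\|T(\Psi)e_i\|\le1$, so $T(\Psi)e_i=Re_i$ for all $i$. ∎

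## 7 Discussion and future work

We have shown that the convex-hull constraints of the fermionic relaxation have a single explanation. The marginals are averages of orthogonal matrices read off from commuting observables, and the determinant of each such matrix is the measured parity. In the two-vertex case, the factor $1/n$ in the definition of $T$ is the probability of choosing a particular shift.

The measurement in Section 6.1 is local, but its frames $U,V$ depend on the edge. It therefore does not by itself round all vertices at once. It would be interesting to know how much is lost when one frame per vertex must serve all incident edges, as this bears on the rounding guarantees sought in Ref. [1].

## Appendix A: Classical approximation ratio for $\mathrm{SO}(n)$

Here we reprove Theorem F.2 of Ref. [1]. As in the original proof, we assume $C\succeq0$, and the objective $\langle C,\mathbf R\mathbf R^{\mathsf T}\rangle$ runs over all blocks of $C\in\mathbb R^{mn\times mn}$. Bold letters denote vertically stacked blocks.

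The strategy is still the Rietz method of Refs. [2, 10]. Two symmetries replace the Haar integration of Ref. [1], and an orthogonal projection replaces the QR argument of Ref. [2].

Let $\widetilde{\mathcal P}(Y)$ be a rotation nearest to $Y$ in Frobenius norm, or equivalently one maximizing $\langle Y,R\rangle$ over $R\in\mathrm{SO}(n)$. For an $n\times n$ matrix $Y$ with i.i.d. $\mathcal N(0,1/n)$ entries and singular values $\sigma_1\ge\dots\ge\sigma_n$, put

$$
\alpha:=\frac1n\,\mathbb E[\sigma_1+\dots+\sigma_{n-1}].
$$

**Theorem A.1.** *Let $X_1,\dots,X_m\in\mathbb R^{n\times mn}$ satisfy $X_vX_v^{\mathsf T}=\mathbb I_n$. Let $\Xi\in\mathbb R^{mn\times n}$ have i.i.d. $\mathcal N(0,1/n)$ entries, and set $R_v:=\widetilde{\mathcal P}(X_v\Xi)$. Then*

$$
\mathbb E[\mathbf R\mathbf R^{\mathsf T}]\succeq\alpha^2\,\mathbf X\mathbf X^{\mathsf T}.
$$

*In particular, if $C\succeq0$ and $\mathbf X$ maximizes $\langle C,\mathbf X\mathbf X^{\mathsf T}\rangle$ under these constraints, then $\mathbb E\langle C,\mathbf R\mathbf R^{\mathsf T}\rangle$ is at least $\alpha^2$ times the optimum over $\mathrm{SO}(n)^m$.*

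*Proof.* Almost surely, $Y=U\operatorname{diag}(\sigma)V^{\mathsf T}$ has distinct positive singular values. For $R\in\mathrm{SO}(n)$, measure the observables of Eq. (1) in $|\phi(R)\rangle$. This expresses the diagonal of $U^{\mathsf T}RV$ as an average of sign vectors $s$ with product $\det(UV)=\operatorname{sign}(\det Y)$. Each such $s$ is attained by the rotation $U\operatorname{diag}(s)V^{\mathsf T}$, and exactly one of them maximizes $\sum_i\sigma_is_i$. So $\widetilde{\mathcal P}(Y)$ is unique, and

$$
\langle Y,\widetilde{\mathcal P}(Y)\rangle=\sigma_1+\dots+\sigma_{n-1}+\operatorname{sign}(\det Y)\,\sigma_n .
$$

Negating a row of $Y$ preserves its law and singular values, so the last term has mean zero. Thus $\mathbb E[\widetilde{\mathcal P}(Y)Y^{\mathsf T}]$ has trace $n\alpha$. The symmetry $Y\mapsto OYO^{\mathsf T}$ shows that this matrix commutes with every $O\in\mathrm O(n)$, so it equals $\alpha\mathbb I_n$.

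Now $X_v\Xi$ has the law of $Y$ and is independent of the centered Gaussian matrix $\Xi-X_v^{\mathsf T}X_v\Xi$. Hence

$$
\mathbb E[R_v\Xi^{\mathsf T}]=\mathbb E[R_v(X_v\Xi)^{\mathsf T}]X_v=\alpha X_v .
$$

Since $\mathbb E[\Xi\Xi^{\mathsf T}]=\mathbb I_{mn}$, it follows that

$$
0\preceq\mathbb E\big[(\mathbf R-\alpha\mathbf X\Xi)(\mathbf R-\alpha\mathbf X\Xi)^{\mathsf T}\big]=\mathbb E[\mathbf R\mathbf R^{\mathsf T}]-\alpha^2\,\mathbf X\mathbf X^{\mathsf T}.
$$

For the last claim, take the inner product with $C$, and note that any $m$ rotations padded with zero columns form a feasible $\mathbf X$. ∎
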